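# The Cost of Explanations in Top Feasible Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm for top feasible arm identification is *explanatory* if it correctly labels every rejected arm as suboptimal or infeasible. This requirement has been conjectured to cost little. We show that for sub-Gaussian arms it can nearly square the sample complexity, even with two arms and one constraint. More generally, fix $\delta\le0.1$ and a convex feasible set with nonempty interior that is not merely a constraint on the reward. For all large $T$, we construct problems on which the top $m$ of $K$ arms can be identified with $T$ samples, while an explanation needs order

$$k\ln(k/\delta)\,\frac{(T/L)^2}{\ln(T/L)}$$

samples. Here $L=\ln(1/\delta)$, $k=\min(K-m,\kappa)$, and $\kappa\ge1$ is a condition number of the set. The constant is universal if $\kappa>1$ or if the constraints do not involve the reward. A black-box reduction matches this bound for every algorithm that remains correct when the noise level is doubled. We also obtain the corresponding rates for bounded noise and for noise with $p>2$ moments, where the exponents of $T$ are $2$ and $2-2/p$.

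## 1 Introduction

In top feasible arm identification (Katz-Samuels and Scott, 2019), an agent samples from $K$ vector-valued arms. It seeks the $m$ arms of highest reward among those whose means lie in a known set $P$. A $\delta$-PAC algorithm only has to name these arms. A $\delta$-PAC-EXPLANATORY algorithm must also give a true reason for rejecting each of the others. In a clinical trial, for instance, it must report whether a discarded dose was too weak or too toxic.

Katz-Samuels and Scott introduced the second criterion, designed the algorithm TF-LUCB for it, and conjectured that the gap between the two criteria is small. Their lower bounds for the two criteria are indeed similar. Those bounds concern Gaussian arms with identity covariance, however, while the problem is posed for all sub-Gaussian arms.

In this paper, we show that in the sub-Gaussian model the gap is polynomial. Consider the following example, in which the first coordinate is the reward and an arm is feasible if its second coordinate has nonpositive mean. Arm 1 always returns $(0,-1)$. Arm 2 returns $(Z,Z+\epsilon)$, where $Z=\pm\frac14$ has mean $-2\epsilon$ or $2\epsilon$. About $1/\epsilon$ samples, up to logarithms, show that the mean of arm 1 is near $(0,-1)$ and that the mean of arm 2 is near the line $u_2=u_1+\epsilon$. No feasible point near this line beats arm 1, so arm 2 can be rejected. The reason for rejecting it depends on the sign of $\mathbb EZ$, which takes about $1/\epsilon^2$ samples to learn.

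We make two main contributions. First, we prove a lower bound of this kind for every convex $P$ with nonempty interior that is not a slab orthogonal to the reward direction. It holds in three noise models and gives the dependence on $K$, $m$, and $\delta$. Second, we give a reduction, EXPLAIN, that converts a $\delta$-PAC algorithm for noise level 2 into an explanatory algorithm for noise level 1. Its cost matches the lower bound when the sample complexity is large. For Gaussian arms with identity covariance, the same reduction has only linear cost. Thus the polynomial gap is invisible in the model used for the earlier lower bounds.

## 2 Related Work

The closest work after Katz-Samuels and Scott (2019) is that of Kone et al. (2025), who study constrained Pareto set identification with and without explanations. They prove a lower bound for each task, treating explanations through the theory of multiple correct answers (Degenne and Koolen, 2019). These bounds are again for Gaussian arms with identity covariance. We know of no earlier superlinear separation between the two criteria, and of no earlier reduction from one to the other.

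Lardy et al. (2025) give asymptotically optimal algorithms for constrained best arm identification with dependent reward and cost, including in a nonparametric bounded model. Das et al. (2027) show that correlation between reward and cost can make it easier to identify a safe policy. Our construction also exploits dependence, but these works do not ask for reasons. Cai and Kandasamy (2026) consider a different feedback model, in which the reward and each constraint are sampled separately.

Several of our tools are borrowed. The modulus $\omega$ below is the resilience modulus of robust statistics (Steinhardt et al., 2018; Zhu et al., 2022). Moving a mean with a rare outlier is a standard device in mean estimation (Devroye et al., 2016). Our fast $\delta$-PAC algorithm verifies a candidate answer, as in Karnin (2016). The logarithmic cost of labeling many noisy items at once appears in Feige et al. (1994) and Simchowitz et al. (2017). Finally, Chen and Li (2015) use the pull counts of a simulated algorithm as evidence, in a lower bound for best arm identification.

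## 3 Problem Statement

**Notation.** We write $[n]=\{1,\dots,n\}$. The interior, closure, and boundary of $P$ are $P^\circ$, $\bar P$, and $\partial P$. Distances are Euclidean. Throughout, $\delta\in(0,0.1]$ and $L=\ln(1/\delta)$.

**Problem Parameters.** Arm $i\in[K]$ has distribution $\nu_i$ on $\mathbb R^D$, mean $\boldsymbol\mu_i$, and reward $r_i=\boldsymbol r^\top\boldsymbol\mu_i$, where $\boldsymbol r$ is a known unit vector. The known set $P\ne\mathbb R^D$ is convex with nonempty interior, and $1\le m<K$.

Let FEAS be the set of arms with $\boldsymbol\mu_i\in P$. Let OPT consist of the $m$ feasible arms of largest reward, or of all feasible arms if there are fewer than $m$. An arm $j$ is *suboptimal* if $|\mathrm{OPT}|=m$ and $r_j<\min_{i\in\mathrm{OPT}}r_i$. Following Katz-Samuels and Scott, we only consider problems in which no mean lies on $\partial P$ and the $m$th and $(m+1)$th largest feasible rewards differ whenever both exist. We call such problems *nondegenerate*.

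**Goal.** An algorithm pulls arms adaptively and stops at a time $\tau$, having pulled arm $i$ a total of $N_i$ times.

**Definition 1.** *An algorithm is $\delta$-PAC wrt a class of problems if, on each of them, it stops almost surely and outputs $\widehat O=\mathrm{OPT}$ with probability at least $1-\delta$.*

**Definition 2.** *An algorithm is $\delta$-PAC-EXPLANATORY wrt a class of problems if, on each of them, it stops almost surely and outputs a partition $(\widehat O,\widehat S,\widehat I)$ of $[K]$ such that, with probability at least $1-\delta$, $\widehat O=\mathrm{OPT}$, the arms in $\widehat S$ are suboptimal, and the arms in $\widehat I$ are infeasible.*

**Noise Assumptions.** Fix one of the three norms $\|\cdot\|_*$ in Table 1, where $\|Y\|_{\psi_2}=\inf\{s>0:\mathbb Ee^{Y^2/s^2}\le2\}$. The *noise level* of a random vector $\boldsymbol X$ is

$$\sup_{\|\boldsymbol a\|=1}\|\boldsymbol a^\top(\boldsymbol X-\mathbb E\boldsymbol X)\|_*.$$

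Let $\mathcal M_\sigma$ be the class of nondegenerate problems whose arms all have noise level at most $\sigma$. The table also assigns to each model a modulus $\omega$ on $(0,1]$ and an exponent $\gamma\in[1,2)$.

| Model | Norm | $\omega(q)$ | $\gamma$ | $\omega(L/T)^{-2}$ |
|---|---|---|---|---|
| Bounded | $L^\infty$ | $q$ | $1$ | $(T/L)^2$ |
| Sub-Gaussian | $\psi_2$ | $q\sqrt{\ln(1+1/q)}$ | $1$ | $(T/L)^2/\ln(1+T/L)$ |
| $p$ moments, $2<p<\infty$ | $L^p$ | $q^{1-1/p}$ | $p/(p-1)$ | $(T/L)^{2-2/p}$ |

Table 1: The three noise models.

**Geometry.** Let $t^*=\sup_{\boldsymbol u\in P}\boldsymbol r^\top\boldsymbol u$ and $P_t=\{\boldsymbol u\in P^\circ:\boldsymbol r^\top\boldsymbol u>t\}$. Define

$$\kappa=\sup\left\{\frac{\operatorname{dist}(\boldsymbol x,P_t)}{t-\boldsymbol r^\top\boldsymbol x}:\ \boldsymbol x\in P^\circ,\ \boldsymbol r^\top\boldsymbol x<t<t^*\right\}\in[1,\infty].$$

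In words, $\kappa$ is the distance that a feasible point may have to travel, per unit of reward gained, if it is to stay feasible.

We call $P$ *decoupled* if it is invariant under translation along $\boldsymbol r$. We call it a *slab* if $P^\circ=\{\boldsymbol u:t_1<\boldsymbol r^\top\boldsymbol u<t_2\}$ for some possibly infinite $t_1,t_2$. Our bounds are stated in terms of

$$k=\min(K-m,\kappa^\gamma),\qquad \Phi(T)=\frac{k\ln(k/\delta)}{\omega(L/T)^2}.$$

## 4 Lower Bound

Theorem 1 separates the two criteria.

**Theorem 1.** *Fix a model in Table 1 and $\sigma\ge1$, and suppose that $P$ is not a slab. For every sufficiently large $T$, there is a finite family $\mathcal H\subset\mathcal M_1$ with the following properties.*

- *Some algorithm that is $\delta$-PAC wrt $\mathcal M_\sigma$ stops within $T$ pulls on every problem in $\mathcal H$.*
- *Every algorithm that is $\delta$-PAC-EXPLANATORY wrt $\mathcal H$ satisfies*
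$$\max_{\nu\in\mathcal H}\mathbb E_\nu[\tau]\ge c\,\sigma^{-2}\,\Phi(T).$$

*The constant $c>0$ is universal if $\kappa>1$ or $P$ is decoupled. Otherwise it depends only on $P$ and $\boldsymbol r$. The threshold for $T$ may depend on all the other parameters.*

The comparison favors the explanatory algorithm. It only has to be correct on $\mathcal H$, where all problems share the same OPT, while the $\delta$-PAC algorithm is correct on all of $\mathcal M_\sigma$.

Katz-Samuels and Scott state their sub-Gaussian condition without centering. The arms in $\mathcal H$ are bounded uniformly in $T$, and centering at most doubles the norm. Hence the separation also holds under their convention, for any sufficiently large fixed norm bound.

The proof places about $k$ arms on a line that misses $P_t$, where $t$ is just below the reward of the worst optimal arm. The line contains a feasible suboptimal point and, close to it, an infeasible point that is not suboptimal. Rejecting an arm only requires showing that its mean is near the line. Explaining the rejection requires locating the mean along the line, which is the direction of all the noise. In Appendix B we note that the arms can also be given densities.

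## 5 EXPLAIN: A Reduction from Explanation to Identification

In this section, we show that Theorem 1 is tight.

**Challenge.** A $\delta$-PAC algorithm $\mathcal A$ may reject an arm without knowing why. It may also use a feasibility test that is much faster than a generic one, so we cannot afford to test feasibility ourselves.

**Algorithm.** EXPLAIN uses the pull counts of $\mathcal A$ in place of a feasibility test. If a rejected arm were feasible and nearly optimal, then $\mathcal A$ would have needed many samples. The counts therefore determine an accuracy at which every *feasible* rejected arm is visibly suboptimal. EXPLAIN estimates the rewards to this accuracy. A rejected arm that is still not visibly suboptimal must be infeasible.

Let $\alpha=\delta+\delta^{2/3}$, and let $R$ be the smallest odd integer with $R\ge7$ and $(K+1)(4\alpha(1-\alpha))^{R/2}\le\delta/2$.

> **Algorithm 1** EXPLAIN
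>
> **Input:** algorithm $\mathcal A$, confidence $\delta$, modulus $\omega$, condition number $\kappa$
>
> 1. Run $\mathcal A$ independently $R$ times. Let $\widehat O$ be its most frequent output and $n_i$ its median number of pulls of arm $i$.
> 2. If $|\widehat O|\ne m$, return $(\widehat O,\varnothing,\widehat O^c)$.
> 3. Set $W=\sum_i(L+3n_i)$, $\lambda_i=(L+3n_i)/W$, and $q=L/W$.
> 4. For $i\in\widehat O$, set $\epsilon_i=\frac1{16}\omega(q/\lambda_i)$. For $j\notin\widehat O$, set $\epsilon_j=\frac1{16}\max\{\omega(q/\lambda_j)/\kappa,\ \omega(q)\}$.
> 5. Set $\beta_i=\frac13\big(\lambda_i+\frac1K+\frac{\mathbf 1\{i\notin\widehat O\}}{K-m}\big)$. From fresh samples, compute a median-of-means estimate $\hat r_i$ of $r_i$ with accuracy $\epsilon_i$ and failure probability $\beta_i\delta/2$.
> 6. Set $\widehat S=\{j\notin\widehat O:\hat r_j+\epsilon_j<\min_{i\in\widehat O}(\hat r_i-\epsilon_i)\}$. Return $(\widehat O,\widehat S,\widehat O^c\setminus\widehat S)$.

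**Theorem 2.** *Fix a model in Table 1, and let $\mathcal A$ be $\delta$-PAC wrt $\mathcal M_2$. Then EXPLAIN is $\delta$-PAC-EXPLANATORY wrt $\mathcal M_1$. If $\mathcal A$ uses at most $T$ samples in expectation on $\nu\in\mathcal M_1$, then, with $T'=T+KL$, EXPLAIN satisfies*

$$\mathbb E_\nu[\tau]\le C\,\Phi(T')+CK^3\ln(K)\,T'. \tag{1}$$

*The constant $C$ depends only on $p$ in the moment model and is universal in the other two.*

Since $\Phi$ is superlinear, the right side of (1) is $O(\Phi(T))$ for large $T$. This matches Theorem 1 with $\sigma=2$. The bound does not depend on $D$, and EXPLAIN does not need to know $T$. The margin between the two noise levels is used to add outliers to an arm without leaving the class on which $\mathcal A$ is correct. We do not know whether it can be removed.

It is instructive to compare this with the Gaussian model. Let $\mathcal G$ be the class of nondegenerate problems with $\nu_i=N(\boldsymbol\mu_i,I_D)$.

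**Theorem 3.** *If $\mathcal A$ is $\delta$-PAC wrt $\mathcal G$, then EXPLAIN with $\omega(q)=\sqrt q$ is $\delta$-PAC-EXPLANATORY wrt $\mathcal G$. If $\mathcal A$ uses at most $T$ samples in expectation on $\nu\in\mathcal G$, then, for a universal constant $C$, EXPLAIN satisfies*

$$\mathbb E_\nu[\tau]\le C\min(K-m,\kappa^2)\,\frac{\ln(K/\delta)}{L}\,(T+KL).$$

For decoupled sets $\kappa=1$, so the overhead in $\mathcal G$ is at most logarithmic in $K$ once $T\ge KL$. In this setting the gap is small, as conjectured. By Theorem 1, this conclusion does not extend to sub-Gaussian arms.

## 6 Three Classes of Feasible Sets

We now apply Theorems 1 and 2 to sub-Gaussian arms, with $T$ large and the noise levels as in Theorem 2.

For a decoupled set, $k=1$. The worst-case cost of explanation is of order $T^2/(L\ln(T/L))$, whatever the number of arms. This covers the common case in which one coordinate is the reward and the others are constrained.

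For a polyhedron, $\kappa$ is finite by the error bound of Hoffman (1952), so $\Phi$ eventually stops growing with $K$. For example, a half-space whose outward normal makes an angle $\theta\in(0,\pi/2]$ with $\boldsymbol r$ has $\kappa=1/\sin\theta$.

For a Euclidean ball with $D\ge2$, we have $\kappa=\infty$. To see this, take the unit ball, $\boldsymbol r=\boldsymbol e_1$, $t=1-\epsilon$, and $\boldsymbol x=(1-2\epsilon,\sqrt{3\epsilon},0,\dots,0)$ with $\epsilon<1/4$. The ratio defining $\kappa$ is at least $(\sqrt3-\sqrt2)/\sqrt\epsilon$. The worst-case cost is therefore of order

$$(K-m)\ln\Big(\frac{K-m}{\delta}\Big)\frac{(T/L)^2}{\ln(T/L)}.$$

## 7 Conclusion

We showed that, for sub-Gaussian arms, giving a reason for each rejection can nearly square the number of samples. Given a factor of two margin in the noise level, we determined the worst-case cost for large $T$, up to constants, for every convex feasible set with nonempty interior other than a slab. On our hard problems, the inverse-square dependence on the gaps in the guarantee for TF-LUCB is necessary for explanation but not for identification.

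# Supplemental Material

## A Properties of the Noise Models

In each model, $\omega$ is increasing, $\omega(0+)=0$, and $\omega(1)\le1$. Moreover,

$$\omega(vq)\le v^{1/\gamma}\omega(q)\qquad(1\le v\le1/q), \tag{2}$$

$$\omega(q/\lambda)^{-2}\le2\lambda^{2/\gamma}\omega(q)^{-2}+2/q\qquad(q\le\lambda\le1). \tag{3}$$

Only the sub-Gaussian case of (3) needs an argument. If $\lambda\ge\sqrt q$, then $\ln(1+\lambda/q)\ge\frac12\ln(1+1/q)$, which gives the first term. Otherwise, the left side is at most $\lambda^2/(q^2\ln2)\le2/q$.

For an event $E$ of probability $q>0$ and any random variable $Y$, we also have

$$\|\mathbf 1_E\|_*=q/\omega(q),\qquad \mathbb E[|Y|\mathbf 1_E]\le\|Y\|_*\,\omega(q). \tag{4}$$

The identity is a direct computation. The inequality is immediate for $L^\infty$. For the other two norms, it follows from Jensen's inequality conditionally on $E$, applied to $e^{y^2}-1$ or $y^p$.

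**Lemma 1.** *Let $\xi$ have mean $\boldsymbol\mu$ and noise level at most $\sigma$.*

*(a) If $Q$ is closed and convex and $\xi(Q)\ge1-q$, where $0<q\le\frac12$, then $\operatorname{dist}(\boldsymbol\mu,Q)\le2\sigma\omega(q)$.*

*(b) For $q\in(0,1]$ and $\boldsymbol v\in\mathbb R^D$, let $\xi'$ be the mixture that gives weight $1-q$ to $\xi$ and weight $q$ to the point $\boldsymbol\mu+\boldsymbol v/q$. Then $\xi'$ has mean $\boldsymbol\mu+\boldsymbol v$ and noise level at most $\sigma+2\|\boldsymbol v\|/\omega(q)$.*

*Proof.* Let $\boldsymbol X\sim\xi$. For (a), the point $\mathbb E[\boldsymbol X\mid\boldsymbol X\in Q]$ lies in $Q$. Its distance from $\boldsymbol\mu$ is

$$\big\|\mathbb E[(\boldsymbol X-\boldsymbol\mu)\mathbf 1\{\boldsymbol X\notin Q\}]\big\|\big/\xi(Q).$$

This is at most $2\sigma\omega(q)$, by (4) applied in each direction.

For (b), let $B$ be an independent Bernoulli($q$) variable. A centered draw from $\xi'$ is

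$$(1-B)(\boldsymbol X-\boldsymbol\mu)+(B/q-1)\boldsymbol v.$$

By (4), $\|B/q-1\|_*\le1/\omega(q)+1/\omega(1)\le2/\omega(q)$. The triangle inequality completes the proof. ∎

## B Proof of Theorem 1

### B.1 A Geometric Lemma

For $\rho,s>0$, a *$(\rho,s)$-cut* consists of $\boldsymbol b\in\bar P$, $\boldsymbol x_0\in P^\circ$, and a unit vector $\boldsymbol a$ such that, with $t=\boldsymbol r^\top\boldsymbol b$,

- (i) $\boldsymbol r^\top\boldsymbol x_0<t<t^*$;
- (ii) $\boldsymbol a^\top(\boldsymbol u-\boldsymbol b)\le0$ for all $\boldsymbol u\in P_t$;
- (iii) $\boldsymbol a^\top(\boldsymbol x_0-\boldsymbol b)\ge\rho\,(t-\boldsymbol r^\top\boldsymbol x_0)$;
- (iv) the projection of $\boldsymbol r$ onto $\boldsymbol a^\perp$ has norm at least $s$.

**Lemma 2.** *(a) If $2\le\rho<\kappa$, there is a $(\rho,\frac12)$-cut. (b) If $\kappa>1$ or $P$ is decoupled, there is a $(\frac12,\frac12)$-cut. (c) If $P$ is not a slab, there is a $(\rho,s)$-cut for some $\rho,s>0$.*

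*Proof.* (a) Choose $\boldsymbol x_0$ and $t$ for which the ratio defining $\kappa$ is at least $\rho$. Let $\boldsymbol b$ be the projection of $\boldsymbol x_0$ onto $\overline{P_t}$. Then $\boldsymbol r^\top\boldsymbol b=t$, since otherwise the segment from $\boldsymbol b$ to $\boldsymbol x_0$ would contain closer points of $P_t$. The vector $\boldsymbol a=(\boldsymbol x_0-\boldsymbol b)/\|\boldsymbol x_0-\boldsymbol b\|$ satisfies (ii) and (iii). It satisfies (iv) because $|\boldsymbol a^\top\boldsymbol r|\le1/\rho\le\frac12$.

(b) Suppose that $\kappa>1$. Then for some $\boldsymbol x_0\in P^\circ$, the ray from $\boldsymbol x_0$ in direction $\boldsymbol r$ meets $\partial P$ at a point $\boldsymbol b$ of reward $t<t^*$. Otherwise, moving along $\boldsymbol r$ would show that $\kappa=1$. An outward normal $\boldsymbol n$ at $\boldsymbol b$ has $\boldsymbol n^\top\boldsymbol r>0$, and it is not parallel to $\boldsymbol r$ because $t<t^*$.

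Let $\boldsymbol e$ be the normalized projection of $\boldsymbol n$ onto $\boldsymbol r^\perp$. For $\boldsymbol u\in P_t$, we have $\boldsymbol n^\top(\boldsymbol u-\boldsymbol b)\le0$ and $\boldsymbol r^\top(\boldsymbol u-\boldsymbol b)>0$, so $\boldsymbol e^\top(\boldsymbol u-\boldsymbol b)\le0$. Hence $\boldsymbol a=(\boldsymbol e-\boldsymbol r)/\sqrt2$ gives a cut with $\rho=s=1/\sqrt2$.

If $P$ is decoupled, take any $\boldsymbol b\in\partial P$. An outward unit normal $\boldsymbol e$ at $\boldsymbol b$ is orthogonal to $\boldsymbol r$, and $\boldsymbol a=(\boldsymbol e-\boldsymbol r)/\sqrt2$ again satisfies (ii) and (iv). Translating any interior point far enough along $-\boldsymbol r$ gives an $\boldsymbol x_0$ that satisfies (i) and (iii) with $\rho=\frac12$.

(c) There is a point $\boldsymbol b\in\partial P$ whose reward $t$ lies strictly between $\inf_{\boldsymbol u\in P}\boldsymbol r^\top\boldsymbol u$ and $t^*$. Otherwise, by connectedness, $P^\circ$ would be the entire slab between these two levels. An outward normal $\boldsymbol n$ at $\boldsymbol b$ is then not parallel to $\boldsymbol r$. Take $\boldsymbol x_0\in P^\circ$ of reward less than $t$, and let $\boldsymbol a$ be the unit vector along $\eta\boldsymbol n-\boldsymbol r$. For every $\eta>0$, (ii) holds and $\boldsymbol a$ is not parallel to $\boldsymbol r$. For small $\eta$, we also have $\boldsymbol a^\top(\boldsymbol x_0-\boldsymbol b)>0$. ∎

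### B.2 The Cost of Labeling Many Arms

**Lemma 3.** *Let $\xi_+$ and $\xi_-$ have KL divergence at most $J$ in both directions. Suppose that $\ell$ arms have distributions $\xi_{\theta_1},\dots,\xi_{\theta_\ell}$, where the $\theta_j$ are independent uniform signs, and that all other arms are fixed. An algorithm that recovers all the signs with probability at least $1-\delta$ has*

$$\mathbb E[\tau]\ge\frac{\ell}{2J}\ln\frac{\ell}{9\delta}.$$

*Proof.* Assume that $\mathbb E\tau<\infty$. The likelihood factors over the arms, so the signs are independent given the final transcript. Let $\pi_j$ be the posterior of $\theta_j$, and let $e_j=\pi_j(+)\pi_j(-)\le\frac14$. Any guess of $\theta_j$ is wrong with posterior probability at least $e_j$. The posterior probability of some error is thus at least $1-\exp(-\sum_je_j)$. By Markov's inequality, with probability at least $\frac12$,

$$\sum_je_j\le-\ln(1-2\delta)\le9\delta/4.$$

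On this event, Jensen's inequality gives $\sum_j\ln\frac1{4e_j}\ge\ell\ln\frac{\ell}{9\delta}$. The sum is nonnegative on every outcome, so its expectation is at least $\frac\ell2\ln\frac\ell{9\delta}$.

On the other hand,

$$\ln\frac1{e_j}=\ln\frac{\pi_j(\theta_j)}{\pi_j(-\theta_j)}+2\ln\frac1{\pi_j(\theta_j)}.$$

The first term is the log-likelihood ratio of the samples from arm $j$. By Wald's identity, its mean is at most $J\,\mathbb EN_j$. The mean of the second term is twice a conditional entropy, which is at most $\ln4$. Hence $\mathbb E\ln\frac1{4e_j}\le J\,\mathbb EN_j$, and summing over $j$ proves the lemma. ∎

### B.3 Proof of the Theorem

**Step 1: The family.** Let $\ell=\lfloor k\rfloor$. If $\kappa>2$, take the cut from Lemma 2(a) with $\rho=\max(2,\ell^{1/\gamma}/2)$. Otherwise take the cut from Lemma 2(b), if it applies. In both cases,

$$s\ge\tfrac12\quad\text{and}\quad\ell^{1/\gamma}/\rho\le4. \tag{5}$$

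In the remaining case $\kappa=\ell=1$, and we take the cut from Lemma 2(c). Define

$$q=\frac{4\ln(2/\delta)}{T},\qquad\Delta=4\sigma\,\omega(q)\max\{1,\ell^{1/\gamma}/\rho\}.$$

Both tend to zero as $T\to\infty$. Fix $\boldsymbol y_1\in P_t$ and a point $\boldsymbol y_0\in P^\circ$ of reward $t$. Let $\boldsymbol d$ be the normalized projection of $\boldsymbol r$ onto $\boldsymbol a^\perp$, so that $\boldsymbol r^\top\boldsymbol d\ge s$. Set

$$\boldsymbol x=\boldsymbol b+\Delta\frac{\boldsymbol x_0-\boldsymbol b}{t-\boldsymbol r^\top\boldsymbol x_0},\qquad\boldsymbol y=\boldsymbol y_0+\Delta\boldsymbol r,\qquad\boldsymbol z=\boldsymbol x+\frac{3\Delta}{\boldsymbol r^\top\boldsymbol d}\,\boldsymbol d.$$

These points have rewards $t-\Delta$, $t+\Delta$, and $t+2\Delta$. For large $T$, we have $\boldsymbol x\in P^\circ$, and the closed ball of radius $\Delta/2$ about $\boldsymbol y$ lies in $P_t$.

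Let $\Lambda$ be the line through $\boldsymbol x$ and $\boldsymbol z$. By (iii), $\boldsymbol a^\top(\boldsymbol u-\boldsymbol b)\ge\rho\Delta$ for all $\boldsymbol u\in\Lambda$. Then (ii) gives

$$\operatorname{dist}(\Lambda,P_t)\ge\rho\Delta. \tag{6}$$

Every point of $\bar P$ with reward above $t$ lies in $\overline{P_t}$. Hence $\boldsymbol z\notin\bar P$.

Let $h=\|\boldsymbol z-\boldsymbol x\|/2\le3\Delta/(2s)$, and take $T$ large enough that $h\le\frac18$. Let $\xi_\pm$ be the law of $\frac12(\boldsymbol x+\boldsymbol z)+\frac14Z\boldsymbol d$, where $Z\in\{-1,1\}$ has mean $\pm4h$. Then $\xi_-$ has mean $\boldsymbol x$ and $\xi_+$ has mean $\boldsymbol z$. Both are supported on $\Lambda$, within distance $\frac12$ of their means, so they have noise level at most 1 in each model. Their KL divergence in either direction is

$$4h\ln\frac{1+4h}{1-4h}\le64h^2\le144\Delta^2/s^2. \tag{7}$$

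The family $\mathcal H$ consists of the following $2^\ell$ problems:

- arms $1,\dots,m-1$ are point masses at $\boldsymbol y_1$;
- arm $m$ is a point mass at $\boldsymbol y$;
- each of the next $\ell$ arms is $\xi_+$ or $\xi_-$;
- any remaining arms are point masses at $\boldsymbol x_0$.

All of these problems lie in $\mathcal M_1$ and have $\mathrm{OPT}=[m]$.

**Step 2: Explanation is slow.** An arm $\xi_-$ is feasible, so it must be placed in $\widehat S$. An arm $\xi_+$ is not suboptimal, so it must be placed in $\widehat I$. An explanatory algorithm therefore recovers all $\ell$ signs. By Lemma 3 and (7),

$$\max_{\nu\in\mathcal H}\mathbb E_\nu[\tau]\ge\frac{s^2\ell}{288\Delta^2}\ln\frac\ell{9\delta}.$$

Since $\ell\ge k/2$ and $\ell/\delta\ge10$, the quantity $\ell\ln\frac\ell{9\delta}$ is at least a universal constant times $k\ln(k/\delta)$. Since $q\le6L/T$, (2) gives $\omega(q)\le6\,\omega(L/T)$. This proves the lower bound, and the constant is universal whenever (5) holds.

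**Step 3: Identification is fast.** We first describe a fallback algorithm that is $\frac\delta2$-PAC wrt $\mathcal M_\sigma$. In stage $n=1,2,\dots$, it estimates every mean to accuracy $1/n$, with total failure probability at most $2^{-n-1}\delta$. This is possible by Chebyshev's inequality. It stops when all mean vectors within $1/n$ of the estimates give the same OPT. On a nondegenerate problem, OPT is a locally constant function of the means. The algorithm therefore stops almost surely, by the Borel–Cantelli lemma.

Next, assign to each arm a closed convex set $Q_i$ and a number $q_i$:

- for arm $m$, take $Q_m=\{\boldsymbol y\}$ and $q_m=q$;
- for the next $\ell$ arms, take $Q_i=\Lambda$ and $q_i=\ell q$;
- for the other arms, take $Q_i=\{\boldsymbol y_1\}$ or $\{\boldsymbol x_0\}$, as in $\mathcal H$, and $q_i=q_0$.

Here $q_0\le\frac12$ does not depend on $T$. It is chosen so that the closed ball of radius $2\sigma\omega(q_0)$ about $\boldsymbol y_1$ lies in $P_t$, and the one about $\boldsymbol x_0$ misses $\overline{P_t}$. For large $T$, every $q_i$ is at most $\frac12$.

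The algorithm pulls each arm $\lceil\ln(2/\delta)/q_i\rceil$ times. If every sample lies in the corresponding $Q_i$, it outputs $[m]$. Otherwise it runs the fallback on fresh samples. On $\mathcal H$ the check always passes, and the number of pulls is at most

$$T/2+K\ln(2/\delta)/q_0+K,$$

which is at most $T$ for large $T$.

It remains to prove correctness on an arbitrary $\nu\in\mathcal M_\sigma$. If $\nu_i(Q_i)<1-q_i$ for some $i$, the check passes with probability at most $\delta/2$. Otherwise, Lemma 1(a) applies to every arm. The mean of arm $m$ is then within $2\sigma\omega(q)\le\Delta/2$ of $\boldsymbol y$. By (2), the next $\ell$ means are within

$$2\sigma\omega(\ell q)\le2\sigma\ell^{1/\gamma}\omega(q)\le\rho\Delta/2$$

of $\Lambda$, so by (6) they lie outside $P_t$. With the choice of $q_0$, this shows that exactly the arms in $[m]$ have means in $P_t$. No mean lies on $\partial P$, so $\mathrm{OPT}=[m]$. In either case, the check and the fallback each contribute at most $\delta/2$ to the error probability. ∎

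**Remark.** The arms need not be singular. Add to each arm independent noise that is uniform on a sufficiently small ball, and thicken each $Q_i$ by that ball. The inclusions in Step 3 have room for this change, and the divergence in (7) cannot increase.

## C Proofs of Theorems 2 and 3

Fix a problem $\nu$. When $|\mathrm{FEAS}|>m$, let $t$ and $t'<t$ be the $m$th and $(m+1)$th largest feasible rewards, and define

$$\Delta_i=d_i=r_i-t'\quad(i\in\mathrm{OPT}),$$

$$\Delta_j=t-r_j,\qquad d_j=\operatorname{dist}(\boldsymbol\mu_j,P_t)\quad(j\in\mathrm{FEAS}\setminus\mathrm{OPT}).$$

Feasible means lie in $P^\circ$, so $t<t^*$ and $0<d_j\le\kappa\Delta_j$. Finally, let

$$g(n)=\tfrac14\,\omega\Big(\frac{L}{L+3n}\Big),$$

which decreases to zero.

### C.1 Small Gaps Force Many Pulls

**Lemma 4.** *In the setting of Theorem 2 or Theorem 3, suppose that $|\mathrm{FEAS}|>m$. Then, for every feasible arm $i$, a run of $\mathcal A$ satisfies $\Pr_\nu(g(N_i)\ge d_i)\le\alpha$.*

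*Proof.* Let $n$ be the largest nonnegative integer with $g(n)\ge d_i$. If there is none, the claim is trivial. Let $O$ be the optimal set of $\nu$, and let

$$E=\{\tau<\infty,\ N_i\le n,\ \widehat O=O\}.$$

Since $\mathcal A$ is $\delta$-PAC, it suffices to show that $\Pr_\nu(E)\le\delta^{2/3}$.

If $i\in O$, let $\boldsymbol v=-d_i\boldsymbol r$. Otherwise, let $\boldsymbol v$ move $\boldsymbol\mu_i$ to its projection onto $\overline{P_t}$. In both cases $\|\boldsymbol v\|=d_i$. Form $\nu'$ by moving the mean of arm $i$ by $\boldsymbol v$. For Theorem 2, do this by Lemma 1(b) with $q=L/(L+3n)$, which gives noise level at most $\frac32$. For Theorem 3, translate the Gaussian.

We claim that $\Pr_{\nu'}(E)\le\delta$, even though $\nu'$ may be degenerate. There are arbitrarily small perturbations of its means that give a nondegenerate problem in which a feasible arm outside $O$ has larger reward than some arm of $O$. On such a problem, $O$ is the wrong answer. By Lemma 1(b), or by translation, these perturbations can be realized within $\mathcal M_2$, or within $\mathcal G$, at arbitrarily small total variation distance from $\nu'$. Hence $\Pr_{\nu'}(\tau\le n',\ \widehat O=O)\le\delta$ for every finite $n'$. Letting $n'\to\infty$ proves the claim.

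The event $E$ depends on arm $i$ only through its first $n$ samples. For Theorem 2, we have $\nu_i'\ge(1-q)\nu_i$ as measures, so

$$\Pr\nolimits_\nu(E)\le(1-q)^{-n}\delta\le e^{L/3}\delta=\delta^{2/3},$$

where $(1-q)^{-n}$ is read as 1 if $n=0$.

For Theorem 3, the likelihood ratio of these $n$ samples has fourth moment $e^{6nd_i^2}$ under $\nu'$, and $nd_i^2\le ng(n)^2\le L/48$. Hölder's inequality gives

$$\Pr\nolimits_\nu(E)\le\delta^{3/4}e^{L/32}\le\delta^{2/3}.\qquad∎$$

### C.2 Correctness

EXPLAIN stops almost surely because $\mathcal A$ does. Note that $\alpha<\frac12$. By the Chernoff bound, an event of probability at most $\alpha$ occurs in at least half of $R$ independent runs with probability at most $(4\alpha(1-\alpha))^{R/2}$. We apply this to the event of a wrong output and to the events in Lemma 4. By the choice of $R$, with probability at least $1-\delta/2$ we have $\widehat O=\mathrm{OPT}$ and, if $|\mathrm{FEAS}|>m$,

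$$g(n_i)<d_i\quad\text{for all }i\in\mathrm{FEAS}. \tag{8}$$

Since $\sum_i\beta_i=1$, the probability that some estimate in line 5 fails is at most $\delta/2$. Assume that neither kind of failure occurs.

If $|\mathrm{OPT}|<m$, all other arms are infeasible, and line 2 is correct. Otherwise, the accuracy of the estimates implies that every arm in $\widehat S$ is suboptimal. It remains to show that every $j\in\mathrm{FEAS}\setminus\mathrm{OPT}$ is placed in $\widehat S$.

Observe that $\omega(q/\lambda_i)=4g(n_i)$. By (8), $\epsilon_i<\Delta_i/4$ for $i\in\mathrm{OPT}$. Let $i^*$ be an optimal arm of reward $t$. Then

$$\frac{\omega(q/\lambda_j)}{16\kappa}<\frac{\Delta_j}4\qquad\text{and}\qquad\frac{\omega(q)}{16}\le\epsilon_{i^*}<\frac{t-t'}4\le\frac{\Delta_j}4,$$

so $\epsilon_j<\Delta_j/4$. For each $i\in\mathrm{OPT}$, both $\Delta_i$ and $\Delta_j$ are at most $r_i-r_j$. Therefore

$$(\hat r_i-\epsilon_i)-(\hat r_j+\epsilon_j)\ge r_i-r_j-2\epsilon_i-2\epsilon_j>0.$$

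Thus $j\in\widehat S$, which proves correctness in both theorems.

### C.3 Sample Complexity

**The runs of $\mathcal A$.** We have $4\alpha(1-\alpha)\le\min(0.87,\,8\delta^{2/3})\le\delta^{c_0}$ for a universal $c_0>0$. Hence $R\le C\ln(K/\delta)/L$, and line 1 costs at most $CT\ln(K/\delta)/L$ in expectation.

The medians have bounded second moments. Let $T_i=\mathbb E_\nu N_i$ for one run of $\mathcal A$. For $v>4T_i$, Markov's inequality and a union bound over sets of runs give

$$\Pr(n_i>v)\le2^R(T_i/v)^{R/2}\le(4T_i/v)^3.$$

Integrating yields $\mathbb En_i^2\le48T_i^2$. By Minkowski's inequality,

$$(\mathbb EW^2)^{1/2}\le KL+21T\le21T'. \tag{9}$$

**The estimates.** In every model, the reward of an arm has variance at most 1. For such a variable, and for $\epsilon\le1$ and $\eta\le\frac12$, median-of-means attains accuracy $\epsilon$ with failure probability $\eta$ from $C\epsilon^{-2}\ln(1/\eta)$ samples (Lugosi and Mendelson, 2019). Line 5 therefore costs at most $CV$, where

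$$V=\sum_i\epsilon_i^{-2}\ln\frac2{\beta_i\delta}.$$

The logarithm is at most both $\ln\frac6{\lambda_i\delta}$ and $\ln\frac{6K}\delta$. For $i\notin\widehat O$, it is also at most $\ln\frac{6(K-m)}\delta$.

**Proof of (1).** Since $2/\gamma>1$, there is a constant $C_\gamma$ such that, for $A\ge1$ and $0<v\le A$,

$$\min(1,v^{2/\gamma})\ln(A/v)\le v(\ln A+C_\gamma). \tag{10}$$

By (3), and by (10) with $v=\lambda_i$ and $A=6/\delta$, the arms in $\widehat O$ contribute to $V$ at most

$$CL\,\omega(q)^{-2}+CK\ln(K/\delta)/q.$$

For the other arms, there are two cases. If $k=K-m$, we use $\epsilon_j\ge\omega(q)/16$, and their contribution is at most $256\,k\ln(6k/\delta)\,\omega(q)^{-2}$. If $k=\kappa^\gamma<K-m$, then $\kappa\le K$, and (3) gives

$$\epsilon_j^{-2}\le512\min\{1,(k\lambda_j)^{2/\gamma}\}\,\omega(q)^{-2}+512K^2/q.$$

We apply (10) with $v=k\lambda_j$ and $A=6k/\delta$, and use $\sum_j\lambda_j\le1$. In both cases, we conclude that

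$$V\le Ck\ln(k/\delta)\,\omega(L/W)^{-2}+CK^3\ln(K/\delta)\,W/L.$$

By (2) and the monotonicity of $\omega$,

$$\omega(L/W)^{-2}\le\big(1+(W/T')^2\big)\,\omega(L/T')^{-2}.$$

Now take expectations, use (9), and add the cost of line 1. Since $\ln(K/\delta)/L\le C\ln K$, this gives (1). ∎

**Proof of the bound in Theorem 3.** Here $\omega(q)=\sqrt q$. Thus $\epsilon_i^{-2}=256\lambda_i/q$ for $i\in\widehat O$, and $\epsilon_j^{-2}=256\min(1,\kappa^2\lambda_j)/q$ for $j\notin\widehat O$. It follows that

$$V\le256\,\big(1+\min(K-m,\kappa^2)\big)\ln(6K/\delta)\,W/L.$$

Taking expectations with (9) and adding the cost of line 1 completes the proof. ∎
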